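\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\softmax}{softmax}

\title{Error Bounds of Supervised Classification\\ with a Linear Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters a classifier needs before the second-order stationary points of its cross-entropy loss must fit the training data. For $n$ examples in dimension $d$ with $n=O(d^2)$, we show that $O(n)$ parameters suffice for several nonlinear architectures, whatever the labels. Earlier guarantees of this kind need about $n$ hidden units, except for quadratic activations.
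First, we treat ordinary two-layer networks with the probit sigmoid or the Gaussian-smoothed ReLU, on random spherical inputs. Every critical point with a large training error and $Cn/d$ units of moderate norm is a strict saddle.
Next, we treat gated layers, including SwiGLU, and multi-head attention pooling. For almost every input set the loss has no local minimum, and for $n=o(d^2)$ this needs only $2+o(1)$ parameters per binary label.
For slightly perturbed worst-case inputs, we then bound the fitting error of every example of a gated network by the negative curvature of the loss.
As a result, gradient descent with a norm penalty and $O(n)$ parameters reaches any fixed training error on probit networks and zero training error on gated networks, from almost every starting point of bounded objective value.
\end{abstract}

\noindent\textbf{Keywords:} deep learning, overparameterization, non-convex optimization, loss landscape, cross-entropy.

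\section{Introduction}\label{sec:intro}

Neural networks trained by local search fit even random labels once they have somewhat more parameters than training examples~\cite{zhang}. The training loss is not convex, so this calls for an explanation. Qi~\cite{qi} separates a \emph{fitting error} from the expected risk and bounds it by two terms. One is driven by the gradient. The other is argued, under a randomness assumption on the trained model, to shrink as parameters are added. The question behind this analysis is central to the theory of overparameterization:
\begin{quote}
\emph{Does a number of parameters proportional to the number of examples force the points at which training stops to fit the data?}
\end{quote}

Two kinds of answers are available. Landscape theorems hold far from any initialization, but they ask for a hidden layer with about $n$ units. This is $nd$ parameters for inputs in $\R^d$. Analyses based on the neural tangent kernel come within logarithmic factors of $n$ parameters, but they only describe a neighborhood of a random initialization.

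This paper answers the question positively for $n=O(d^2)$. This is the whole range of interest for a layer whose width is of the order of its input dimension. Our argument is a count. The Hessian of the loss is a positive semidefinite term of rank $O(n)$ plus a term with one block for each hidden unit. We show that each block has $\Omega(d)$ negative directions. With $m$ units there are $\Omega(md)$ such directions, and the first term cannot cover them once $md\ge Cn$. The work lies in showing that the blocks are so strongly indefinite \emph{for all} residuals and weights at once. We obtain the following results.
\begin{itemize}
\item For ordinary two-layer networks with two standard smooth activations, a differential equation satisfied by the activation makes every block traceless at a critical point. Hence, on random spherical inputs, every poorly fitting critical point with $Cn/d$ units of moderate norm is a strict saddle (Theorem~\ref{thm:ordinary}).
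\item For gated and attention layers with $K$ classes, and for almost every input set, the loss has no local minimum once $m\bigl(d-1-\sqrt{2(n+d)}\bigr)>(K-1)n$ (Theorem~\ref{thm:generic}).
\item For gated layers on smoothed worst-case inputs, the fitting error of each example is bounded by the negative curvature of the loss, with polynomial constants (Theorem~\ref{thm:smoothed}).
\item With a norm penalty, gradient descent fits arbitrary labels using $O(n)$ parameters (Corollaries~\ref{cor:ordinary} and~\ref{cor:exact}). The initial units may be arbitrarily close to one another.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:pre} fixes notation. Section~\ref{sec:ordinary} treats ordinary networks. Sections~\ref{sec:generic} and~\ref{sec:smoothed} treat gated networks, first qualitatively and then quantitatively. Section~\ref{sec:app} draws the consequences for overparameterization and gradient descent. Section~\ref{sec:conclusion} states what remains open.

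\section{Related Work}\label{sec:related}

The absence of bad critical points or valleys is known for networks with at least $n$ units in a layer, or $n$ units connected to the output~\cite{nguyenhein,venturi,nmh,lss}. For quadratic activations, width about $\sqrt{2n}$ or $2d$ suffices~\cite{dulee,sjl}. One added exponential unit removes bad local minima~\cite{oneneuron}, but they may reappear at infinity. For this reason we complement Theorem~\ref{thm:generic} with results for coercive objectives.

The closest earlier result with a linear parameter count is due to Soudry and Carmon~\cite{soudry}. For piecewise linear activations with random multiplicative noise on the units, they show that all \emph{differentiable} local minima interpolate when $md\ge n$. Karhadkar et al.~\cite{karhadkar} show that most activation regions of a mildly overparameterized ReLU network contain no bad differentiable local minimum. Neither result covers the nondifferentiable minima.

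Some hypothesis is needed, since bad local minima can exist at every width~\cite{fukumizu,yun,ding}. The construction of Ding, Li and Sun~\cite{ding}, for the squared loss, uses more than $d^2/2$ examples, just outside our range.

Near a random initialization, the number of parameters known to suffice for training has fallen from about $n^2$~\cite{oymak} to $n\,\mathrm{polylog}\,n$~\cite{daniely,montanari,bombari}. Recent work gives descent guarantees at any width~\cite{mu}, and global optimality of the limits of infinitely wide gradient flows~\cite{petit}.

We borrow several ideas. Playing the rank of the Gauss--Newton term against a space of negative directions, together with a dimension count for generic data, comes from the analysis of Burer--Monteiro factorizations~\cite{bvb,dulee}. Its smoothed version appears in~\cite{bbjn}. The block of a single unit is the splitting matrix of~\cite{fukumizu,splitting}. Panigrahy et al.~\cite{panigrahy} used harmonicity to exclude local minima of a population loss. What we add is that each unit contributes $\Omega(d)$ negative directions on a finite sample. Gated layers were introduced in~\cite{dauphin}, and their SwiGLU and GEGLU variants in~\cite{shazeer}.

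\section{Preliminaries}\label{sec:pre}

The training set is $(x_i,y_i)_{i=1}^n$ with labels in $\{1,\dots,K\}$. A model outputs logits $f_\theta(x)\in\R^K$ and probabilities $p_i=\softmax f_\theta(x_i)$. The loss is $L(\theta)=-\sum_i\log p_i(y_i)$. For two classes we use a scalar output and $y_i\in\{\pm1\}$, so that $L=\sum_i\log(1+e^{-y_if_\theta(x_i)})$.

\begin{definition}[Fitting error]
For two classes, the fitting error of example $i$ is the probability $r_i=(1+e^{y_if_\theta(x_i)})^{-1}$ given to the wrong label. The training error $\err(\theta)$ is the fraction of examples with $r_i\ge1/2$.
\end{definition}

For distinct inputs, the normalized fitting error of~\cite{qi} is at most $(\frac2n\sum_ir_i^2)^{1/2}$, by the Cauchy--Schwarz inequality.

\begin{definition}[Second-order stationarity]
A critical point is second-order stationary if the Hessian there is positive semidefinite. Otherwise it is a strict saddle.
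\end{definition}

We view the Hessian as a quadratic form and write $\nabla^2L=G+S$, where
\begin{equation}\label{eq:split}
G[\xi]=\sum_i(\nabla f(x_i)\xi)^\top(\diag p_i-p_ip_i^\top)(\nabla f(x_i)\xi),\qquad
S[\xi]=\sum_i\bigl\langle p_i-e_{y_i},\nabla^2f(x_i)[\xi]\bigr\rangle .
\end{equation}
For two classes these are $G[\xi]=\sum_ir_i(1-r_i)(\nabla f(x_i)\xi)^2$ and $S[\xi]=-\sum_iy_ir_i\nabla^2f(x_i)[\xi]$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{(k)}$ for the sum of the $k$ largest singular values. We use the following standard facts~\cite{blm,vershynin}.
\begin{itemize}
\item A subset of the unit ball of a $p$-dimensional normed space contains an $\epsilon$-net of itself with at most $(1+2/\epsilon)^p$ points.
\item For a standard Gaussian vector $g$ and a symmetric matrix $M$,
\begin{equation}\label{eq:chaos}
\Pr\bigl(|g^\top Mg-\tr M|\ge2\|M\|_F\sqrt t+2\|M\|t\bigr)\le2e^{-t}.
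\end{equation}
\item If $Z\in\R^p$ is Gaussian with any mean and with covariance at least $\varsigma^2I$, then bounding its density gives
\begin{equation}\label{eq:ball}
\Pr(\|Z\|\le t)\le(t/\varsigma)^p.
\end{equation}
\end{itemize}

The later sections rely on two lemmas.

\begin{lemma}[Counting]\label{lem:count}
If a quadratic form $Q$ is negative definite on a subspace of dimension $D$, then $G+Q$ has at least $D-(K-1)n$ negative eigenvalues.
\end{lemma}
\begin{proof}
Each summand of $G$ has rank at most $K-1$. Intersect the subspace with the kernel of $G$.
\end{proof}

\begin{lemma}[Limits of gradient descent]\label{lem:gd}
Let $F$ be real analytic with compact sublevel sets, and let $F_0\in\R$. For every sufficiently small step size, and almost every $\theta_0$ with $F(\theta_0)\le F_0$, gradient descent converges to a second-order stationary point with $F\le F_0$.
\end{lemma}
\begin{proof}
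Multiply $F$ by a smooth compactly supported function that equals $1$ on the $2$-neighborhood of $\{F\le F_0\}$. Let $\beta$ bound the gradient and the Hessian of the product, and take a step size $\eta<1/\beta$. Steps then have length at most $1$, so
\[
F(\theta_t)-F(\theta_{t+1})\ge\tfrac\eta2\|\nabla F(\theta_t)\|^2=\tfrac12\|\nabla F(\theta_t)\|\,\|\theta_{t+1}-\theta_t\|,
\]
and the iterates stay in $\{F\le F_0\}$. For analytic $F$, a bounded sequence with this descent property converges~\cite{ama}. The limit is critical because $\sum_t\|\nabla F(\theta_t)\|^2<\infty$. Finally, for a $C^2$ function whose Hessian is bounded by $\beta$, and for $\eta<1/\beta$, the starting points from which gradient descent converges to a strict saddle form a null set~\cite{lee}.
\end{proof}

\section{Bound on Fitting Error of Ordinary Networks}\label{sec:ordinary}

In this section there are two classes, the inputs are independent and uniform on the sphere of radius $\sqrt d$, and
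\[
f(x)=\sum_{j=1}^ma_j\,\sigma(w_j^\top x+b_j),\qquad \omega_j:=(w_j,b_j).
\]
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The activation is either the probit sigmoid $\sigma=\Phi$ or the Gaussian-smoothed ReLU $\sigma(z)=z\Phi(z)+\varphi(z)$. Both satisfy
\begin{equation}\label{eq:ode}
\sigma''(z)=\nu\,\sigma(z)-z\,\sigma'(z),
\end{equation}
with $\nu=0$ and $\nu=1$ respectively. We first show that a nearly traceless combination of the matrices $x_ix_i^\top$ is far from semidefinite.

\begin{lemma}\label{lem:traceless}
There are absolute constants $c_0,d_0>0$ with the following property. If $d\ge d_0$ and $n\le c_0d^2$, then with probability at least $1-e^{-c_0d}$, for every nonzero $c\in\R^n$ such that
\begin{equation}\label{eq:flat}
\|c\|_\infty\le\frac{\|c\|}{4\sqrt d}\qquad\text{and}\qquad\Bigl|\sum_ic_i\Bigr|\le c_0\sqrt d\,\|c\|,
\end{equation}
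the matrix $\sum_ic_ix_ix_i^\top$ has at least $c_0d$ eigenvalues that are at most $-c_0\sqrt d\,\|c\|$.
\end{lemma}
\begin{proof}
Write $x_i=\sqrt d\,g_i/\|g_i\|$ with $g_i$ standard Gaussian. For $u\in\R^n$ put
\[
B(u)=\sum_iu_ig_ig_i^\top,\qquad B^\circ(u)=B(u)-\Bigl(\sum_iu_i\Bigr)I,\qquad |u|_\diamond=\max\{\|u\|,\sqrt d\,\|u\|_\infty\}.
\]

\emph{Upper bound.} Let $k\le d$ satisfy $n\le kd$. The norm $\|B^\circ(u)\|_{(k)}$ is the maximum of $\tr(U^\top B^\circ(u)U')$ over $d\times k$ matrices $U,U'$ of operator norm at most $1$. Fix such $U,U'$, and fix $u$ with $|u|_\diamond\le1$. The trace is then a centered quadratic form in $(g_1,\dots,g_n)$. Its matrix has Frobenius norm at most $\sqrt k$ and operator norm at most $d^{-1/2}$. By~\eqref{eq:chaos} with $t=10kd$, it is at most $27k\sqrt d$ except with probability $2e^{-10kd}$.

The trace is trilinear in $(u,U,U')$, so its supremum is at most twice its maximum over $1/6$-nets of the three unit balls. There are at most $13^{3kd}$ triples of net points. Hence, with $C_1=54$ and except with probability $2e^{-2kd}$, for all $u$,
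\begin{equation}\label{eq:upper}
\|B^\circ(u)\|_{(k)}\le C_1k\sqrt d\,|u|_\diamond,\qquad \|B^\circ(u)\|_*\le2C_1d^{3/2}|u|_\diamond .
\end{equation}
The second inequality follows from the first.

\emph{Lower bound.} Let $q=\lfloor d/4\rfloor$ and $q'=\lfloor d/2\rfloor$. Let $H(u)$ be the block of $B(u)$ in the first $q$ rows and the last $q'$ columns. It is also a block of $B^\circ(u)$. Fix $u$ with $\|u\|=|u|_\diamond=1$. Row $\ell$ of $H(u)$ is $A^\top\beta_\ell$, where $\beta_\ell=(u_ig_{i\ell})_{i\le n}$, and $A$ is an $n\times q'$ standard Gaussian matrix independent of $\beta_1,\dots,\beta_q$.

Let $\delta_\ell$ be the distance from $\beta_\ell$ to the span of its predecessors. Given the predecessors, $\delta_\ell$ is a $d^{-1/2}$-Lipschitz function of a standard Gaussian vector, and $\mathbb E\,\delta_\ell^2\ge1-(\ell-1)/d\ge3/4$. Gaussian concentration gives $\delta_\ell\ge1/2$ except with conditional probability $e^{-\Omega(d)}$.

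Now condition on all the $\beta$'s and on the earlier rows. Row $\ell$ is a combination of the earlier rows plus $\delta_\ell$ times a fresh standard Gaussian vector in $\R^{q'}$. The span of the earlier rows has codimension at least $q'/2$. So the distance of row $\ell$ from that span is at least $\delta_\ell\sqrt{q'}/2$, except with conditional probability $e^{-\Omega(d)}$.

The probability that one of these two estimates fails for at least $q/4$ indices is at most $2\cdot2^qe^{-\Omega(dq)}$. The nuclear norm of a matrix is at least the sum of the successive distances of its rows, as one sees by pairing the rows with their Gram--Schmidt vectors. Therefore there is an absolute constant $c_1\in(0,1)$ such that $\|H(u)\|_*\ge c_1d^{3/2}$ except with probability $e^{-c_1d^2}$.

Take a $c_1/(4C_1)$-net of the admissible $u$ in the norm $|\cdot|_\diamond$. It has $e^{O(n)}$ points, and~\eqref{eq:upper} controls the approximation error. For small enough $c_0$ we obtain, on~\eqref{eq:upper} and except with probability $e^{-c_1d^2/2}$,
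\begin{equation}\label{eq:lower}
\|B(u)\|_*\ge\|H(u)\|_*\ge\tfrac12c_1d^{3/2}\qquad\text{whenever }\|u\|=|u|_\diamond=1 .
\end{equation}

\emph{Conclusion.} Take $k=\lfloor c_1d/(40C_1)\rfloor$, and take $c_0\le c_1/20$ so small that $k\ge c_0d$. Then $n\le kd$. Except with probability $ne^{-\Omega(d)}$ we also have $d/2\le\|g_i\|^2\le2d$ for all $i$.

Given $c$ as in~\eqref{eq:flat}, put $u_i=c_id/\|g_i\|^2$, and rescale $c$ so that $\|u\|=1$. Then $\|c\|\le2$ and $|u|_\diamond=1$. The matrix $B:=B(u)=\sum_ic_ix_ix_i^\top$ has $|\tr B|\le2c_0d^{3/2}$. Taking traces in the definition of $B^\circ$ and using~\eqref{eq:upper} gives $|\sum_iu_i|\le3C_1\sqrt d$. So
\[
\|B\|_{(k)}\le4C_1k\sqrt d\le c_1d^{3/2}/10.
\]
Let $B_-\succeq0$ be the negative part of $B$, and let $\lambda_k$ be the $k$-th largest eigenvalue of $B_-$. By~\eqref{eq:lower},
\[
\tfrac15c_1d^{3/2}\le\tfrac12(\|B\|_*-\tr B)=\tr B_-\le\|B\|_{(k)}+d\lambda_k .
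\]
Thus $\lambda_k\ge c_1\sqrt d/10\ge c_0\sqrt d\,\|c\|$. Decreasing $c_0$ gives the stated probability.
\end{proof}

Call unit $j$ \emph{$R$-regular} if $a_j\ne0$ and $R^{-1}\le\|\omega_j\|\le R$. The first part of the next theorem concerns the plain loss. The second part needs no assumption on the units. It adds a penalty that keeps their norms near $1$ and leaves their directions free.

\begin{theorem}[Bound on fitting error, ordinary networks]\label{thm:ordinary}
For $\varepsilon\in(0,1)$, $R\ge2$ and $E\ge1$ there is $C=C(\varepsilon,R,E)$ such that, if $Cd\le n\le c_0d^2$, the following statements hold with probability at least $1-2e^{-c_0d}$, for all labels and all widths $m$.
\begin{enumerate}
\item[(a)] For either activation, with all parameters trained, every critical point of $L$ with $\err>\varepsilon$ and more than $n/(c_0d)$ $R$-regular units is a strict saddle.
\item[(b)] Let $\sigma=\Phi$, fix $a_j\in\{\pm m^{-1/2}\}$, and suppose that $md\ge Cn$. Put
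\begin{equation}\label{eq:Ford}
F=L+\frac{2En}{m}\sum_j\psi(\omega_j),\qquad\psi(\omega)=2(\|\omega\|^2-1)^2 .
\end{equation}
Then every second-order stationary point of $F$ with $F\le En$ has $\err\le\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first show that a regular unit has curvature on most examples. Let $R^{-1}\le\|(w,b)\|\le R$ and $z=w^\top x+b$. Chebyshev's inequality gives $\Pr(|z|>H)\le R^2/H^2$.

Let $h>0$ satisfy $\sqrt h+h\le1/(2R)$. If $\|w\|\ge\sqrt h$, then $\Pr(|z|<h)\le2\sqrt h$, because a coordinate of $x$ has density at most $1$. Otherwise $|z|<h$ forces $|w^\top x|\ge1/(2R)$, which has probability at most $4R^2h$. So we can choose $h$ and $H$, depending on $\varepsilon$ and $R$, with $\Pr(h\le|z|\le H)\ge1-\varepsilon/4$.

The sets $\{x:h\le|w^\top x+b|\le H\}$ form a class of VC dimension $O(d)$. Their empirical frequencies are therefore uniformly within $O(\sqrt{d/n})$ of their probabilities, except with probability $e^{-d}$~\cite{vershynin}. Hence, for large $C$, every regular unit satisfies
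\[
|\sigma''(z_{ij})|\ge\kappa:=\min_{h\le|z|\le H}|\sigma''(z)|>0
\]
for all but $\varepsilon n/2$ indices $i$, where $z_{ij}=w_j^\top x_i+b_j$. We also assume the event of Lemma~\ref{lem:traceless}.

Suppose that $\err>\varepsilon$. On directions that change only $w_1,\dots,w_m$, the form $S$ is block diagonal. Block $j$ is
\[
B_j=\sum_ic_ix_ix_i^\top,\qquad c_i=-y_ir_ia_j\sigma''(z_{ij}).
\]
Let unit $j$ be regular. We have $\|c\|_\infty\le|a_j|/2$. At least $\varepsilon n/2$ indices have both $r_i\ge1/2$ and $|\sigma''(z_{ij})|\ge\kappa$, so
\begin{equation}\label{eq:cnorm}
\|c\|\ge|a_j|\,\kappa\sqrt{\varepsilon n/8}.
\end{equation}
The first condition in~\eqref{eq:flat} follows from $n\ge Cd$. For the second, \eqref{eq:ode} gives the identity
\begin{equation}\label{eq:trace}
\sum_ic_i=\nu\,a_j\frac{\partial L}{\partial a_j}-\langle\omega_j,\nabla_{\omega_j}L\rangle .
\end{equation}

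(a) At a critical point the right side of~\eqref{eq:trace} vanishes. By Lemma~\ref{lem:traceless}, every regular unit gives $c_0d$ negative directions of $S$. There are more than $n$ in total, and Lemma~\ref{lem:count} applies.

(b) Let $\mu=2En/m$. If $F\le En$, then at least $m/2$ units have $\psi(\omega_j)\le1$. These units are $2$-regular, and they satisfy $|\langle\omega_j,\nabla\psi(\omega_j)\rangle|\le10$ and $\|\nabla^2\psi(\omega_j)\|\le34$. Since $\nu=0$, at a critical point of $F$ the identity~\eqref{eq:trace} gives $|\sum_ic_i|\le10\mu$ for each of them. By~\eqref{eq:cnorm},
\[
c_0\sqrt d\,\|c\|\ge c_0\kappa\sqrt{\frac\varepsilon8}\,\sqrt{\frac{md}{n}}\cdot\frac nm>34\mu
\]
when $C$ is large. So Lemma~\ref{lem:traceless} applies, and $B_j$ has $c_0d$ eigenvalues below $-34\mu$. The sum of $S$ and the Hessian of the penalty is thus negative definite on a subspace of dimension at least $c_0md/2>n$. By Lemma~\ref{lem:count}, the point is a strict saddle.
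\end{proof}

\section{Local Minima of Gated and Attention Layers}\label{sec:generic}

For units that are linear in one of their weight vectors, indefiniteness needs neither a special activation nor a critical point. We allow $K$ classes and consider
\begin{align}
f(x)&=h_0(x)+\sum_{j=1}^ma_j\,(v_j^\top x)\,\sigma\bigl(w_j^\top x+h_j(x)\bigr), &&x\in\R^d,\label{eq:glu}\\
f(X)&=h_0(X)+\sum_{j=1}^ma_j\,v_j^\top X^\top\softmax(Xw_j), &&X\in\R^{T\times d},\ T\ge2.\label{eq:att}
\end{align}
Here $a_j\in\R^K$. The first model is a gated layer, and the second is multi-head attention with learned queries. The functions $h_0,\dots,h_m$ are arbitrary and may be computed by a deep network with its own trainable parameters. We cover three cases:
\begin{enumerate}
\item[(i)] model~\eqref{eq:glu} with $\sigma\in C^2$ and $\sigma'$ nowhere zero, as for sigmoid, softplus and bilinear gates;
\item[(ii)] model~\eqref{eq:glu} with the SiLU or GELU gate and $h_1=\dots=h_m=0$;
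\item[(iii)] model~\eqref{eq:att}.
\end{enumerate}
In case (ii), $\sigma'$ has exactly one zero, which is not the origin.

\begin{lemma}\label{lem:rank}
Let $N\ge d$ and let $\mathcal P\subset\R^p$ be open. Let $M$ be a $C^1$ map from $\mathcal P\times\R^N$ to the invertible symmetric $N\times N$ matrices. Then for almost every $Y\in\R^{N\times d}$, and all $\pi\in\mathcal P$ and $w\in\R^d$,
\[
\rank\bigl(Y^\top M(\pi,Yw)Y\bigr)\ge d-1-\sqrt{2(p+d)} .
\]
\end{lemma}
\begin{proof}
Let $k$ be the least integer with $k(k+1)/2>p+d$. Then $k\le1+\sqrt{2(p+d)}$, and we may assume $k\le d-1$. It suffices to exclude a kernel of dimension $k+1$, for almost every $Y$ of rank $d$.

Suppose there is such a kernel. Write $w=te$ with $t\in\R$ and $\|e\|=1$. The kernel contains a $k$-dimensional subspace $\mathcal E\subset e^\perp$. In particular,
\begin{equation}\label{eq:incidence}
u^\top Y^\top M(\pi,tYe)\,Yu'=0\qquad\text{for all }u\in\mathcal E,\ u'\in e^\perp .
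\end{equation}
The tuples $(\pi,t,e,\mathcal E)$ form a manifold of dimension $p+d+k(d-1-k)$. The left side of~\eqref{eq:incidence} is a bilinear form on $\mathcal E\times e^\perp$ that is symmetric on $\mathcal E\times\mathcal E$. Such forms make up a space of dimension $k(d-1-k)+k(k+1)/2$.

The derivative with respect to $Y$ maps onto this space. Indeed, extend a given form to a symmetric matrix $\Sigma$ with $\Sigma e=0$, and take
\[
\dot Y=\tfrac12M^{-1}Y(Y^\top Y)^{-1}\Sigma.
\]
Then $\dot Ye=0$, so $M$ does not change, and $\dot Y^\top MY+Y^\top M\dot Y=\Sigma$.

The solutions $(Y,\pi,t,e,\mathcal E)$ of~\eqref{eq:incidence} with $\rank Y=d$ therefore form a $C^1$ manifold of dimension $Nd+p+d-k(k+1)/2<Nd$. Its projection to the variable $Y$ is a null set.
\end{proof}

Call unit $j$ \emph{active} if the coordinates of $a_j$ are not all equal. An inactive unit does not affect the probabilities. Let $V$ and $W$ collect the $v_j$ and the $w_j$.

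\begin{theorem}[No local minima]\label{thm:generic}
Put $D=d-1-\sqrt{2(n+d)}$, and assume $D>0$. In each of the cases (i)--(iii), the following holds for almost every choice of the inputs, and for every labeling in which any two classes together have at least $2d$ examples.
\begin{enumerate}
\item[(a)] At every point with $m'$ active units, the Hessian of $L$ with respect to $(V,W)$ has at least $m'D-(K-1)n$ negative eigenvalues.
\item[(b)] If $mD>(K-1)n$, then $L$ has no local minimum. The $a_j$ may be trained, or fixed with all units active.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each unit is linear in $v_j$. Along $(\dot V,\dot W)$ we therefore have
\[
S=\sum_j\bigl(2\dot v_j^\top B_j\dot w_j+\dot w_j^\top C_j\dot w_j\bigr)
\]
for some matrices $C_j$. With $s_{ij}=\langle a_j,p_i-e_{y_i}\rangle$, the mixed blocks of the two models are
\[
B_j=\sum_is_{ij}\,\sigma'(z_{ij})\,x_ix_i^\top
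\qquad\text{and}\qquad
B_j=\sum_is_{ij}\,X_i^\top(\diag\alpha_{ij}-\alpha_{ij}\alpha_{ij}^\top)X_i .
\]
Here $z_{ij}$ is the argument of the gate and $\alpha_{ij}=\softmax(X_iw_j)$.

Let unit $j$ be active. Since $p_i$ has full support, $s_{ij}\ne0$ whenever the coordinate $y_i$ of $a_j$ is largest or smallest. This happens for at least $2d$ indices. In case (ii), $\sigma'(z_{ij})=0$ for at most $d$ indices, because a hyperplane contains at most $d$ generic points. So in all cases the set $I$ of indices with a nonzero coefficient has at least $d$ elements.

We apply Lemma~\ref{lem:rank} to each of the finitely many sets $I$, with $\mathcal P=(\R\setminus\{0\})^I$. For gates, $Y$ has rows $x_i$ for $i\in I$, and $M=\diag\pi$.

For attention, let $Y_i$ consist of the first $T-1$ rows of $X_i$, each minus the last row, and let $Y$ stack the $Y_i$ for $i\in I$. The $i$-th summand of $B_j$ is $s_{ij}$ times the covariance of the rows of $X_i$ under $\alpha_{ij}$. It therefore equals $s_{ij}Y_i^\top(\diag\bar\alpha-\bar\alpha\bar\alpha^\top)Y_i$, where $\bar\alpha$ lists the first $T-1$ coordinates of $\softmax(Y_iw_j,0)$. The middle matrix is positive definite. So $B_j$ has the form required by the lemma, with $M$ block diagonal.

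Thus $\rank B_j\ge D$ for every active unit. Take $\dot w_j$ in the range of $B_j$ and $\dot v_j=-tB_j\dot w_j$. Block $j$ of $S$ becomes $-2t\|B_j\dot w_j\|^2+\dot w_j^\top C_j\dot w_j$, which is negative definite for large $t$. Lemma~\ref{lem:count} proves (a).

(b) By (a), a local minimum has an inactive unit $j$, so the $a_j$ are trained. The loss does not change when $(v_j,w_j)$ moves. All points reached by small such moves are therefore local minima too. The derivative of $L$ in the first coordinate of $a_j$ thus vanishes for all nearby $(v_j,w_j)$. Its mixed derivative in $v_j$ and $w_j$ is the matrix $B_j$ formed with $(1,0,\dots,0)$ in place of $a_j$. That matrix has rank at least $D>0$, a contradiction.
\end{proof}

\section{Bound on Fitting Error of Gated Networks}\label{sec:smoothed}

Theorem~\ref{thm:generic} does not prevent the parameters from diverging while the loss stays large. To rule this out with a penalty, we must know how negative the curvature is.

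We use model~\eqref{eq:glu} with two classes, a scalar output and $a_j=1$. The inputs are arbitrary up to a small perturbation:
\[
x_i=\bar x_i+\varsigma g_i,\qquad\|\bar x_i\|\le1,\qquad\varsigma=\rho/\sqrt d,\qquad0<\rho\le1,
\]
where the $g_i$ are independent standard Gaussian vectors. Let $m,n\ge2$, put
\begin{equation}\label{eq:k}
k=\bigl\lfloor n/\min\{m,d\}\bigr\rfloor+1,\qquad\text{and assume}\qquad d\ge4000k .
\end{equation}
The assumption holds if $md$ and $d^2$ are at least $8000n$ and $d\ge8000$. Note that $n<mk$ and $n<kd$. Put $q=\lfloor d/8\rfloor$ and $\eta=\rho/(3nd)$.

\begin{lemma}\label{lem:smoothed}
Let $0<\gamma\le1$ and $\tau=(\gamma\varsigma/4)^4/(135n)$. With probability at least $1-e^{-d/4}$, all of the following hold.
\begin{enumerate}
\item[(1)] $\|x_i\|\le3$ for all $i$.
\item[(2)] For every index set $I$ with $|I|\le k+2q$ there are vectors $x_i^*$, $i\in I$, such that $\langle x_i^*,x_{i'}\rangle=\mathbf 1_{i=i'}$ for $i,i'\in I$, and $\|\sum_{i\in I}\xi_ix_i^*\|\le\|\xi\|/\eta$ for all $\xi$.
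\item[(3)] Let $|I|=k$, and let $\Pi$ project onto the orthogonal complement of $\{x_i:i\in I\}$. Let $(c_i)_{i\notin I}$ have entries in $[-1,1]$, at least $2q$ of them of absolute value at least $\gamma$. Then $B(c)=\Pi(\sum_{i\notin I}c_ix_ix_i^\top)\Pi$ has at least $k$ eigenvalues of absolute value at least $\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) fails with probability at most $ne^{-d/2}$, and $n\le d^2$.

For (2) it suffices to consider $|I|=\min\{n,k+2q\}\le d/2$. By~\eqref{eq:ball}, a given $x_i$ lies within $\varsigma/(3n)$ of the span of the other members of $I$ with probability at most $(3n)^{-d/2}$. There are at most $n^{d/2}$ pairs $(I,i)$. Except with probability $3^{-d/2}$, all dual vectors thus have norm at most $3n/\varsigma$. This gives (2).

For (3), fix $I$ and a set $J$ of $2q$ further indices on which $|c_i|\ge\gamma$. Condition on $(x_i)_{i\in I}$. If the claim fails for $c$, there is an orthonormal $k$-frame $O$ in the range of $\Pi$ such that $\|\Pi_OB(c)\Pi_O\|\le\tau$, where $\Pi_O=\Pi-OO^\top$.

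Replace $c$ and $O$ by points of $\epsilon$-nets of their admissible sets, in the maximum norm and the operator norm, with $\epsilon=\tau/(45n)$. On event (1) this changes the matrix by at most $45n\epsilon=\tau$. There are at most $(135n/\tau)^{n+kd}\le\tau^{-4kd}$ pairs of net points. It remains to bound, for fixed $c$ and $O$, the probability that $\|\Pi_OB(c)\Pi_O\|\le2\tau$.

Choose $2q$ orthonormal vectors in the range of $\Pi_O$. Let $A$ hold the coordinates of the $x_i$, $i\notin I$, along the first $q$ of them, and $A'$ those along the last $q$. All these entries are independent Gaussians of variance $\varsigma^2$. On the event in question, every entry of $A^\top\diag(c)A'$ has absolute value at most $2\tau$.

Call column $\ell$ of $\diag(c)A$ \emph{good} if its distance from the span of the earlier columns exceeds $\sqrt\tau$. Restrict to the coordinates in $J$, where the earlier columns leave a complement of dimension at least $q$. By~\eqref{eq:ball}, a column fails to be good with conditional probability at most $(\sqrt\tau/\gamma\varsigma)^q$. So at least half of the columns are good, except with probability $2^q(\sqrt\tau/\gamma\varsigma)^{q^2/2}$.

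Now condition on $A$ and reveal the rows of $A^\top\diag(c)A'$ in order. If column $\ell$ is good, the $q$ entries of row $\ell$ are conditionally independent Gaussians with standard deviation at least $\varsigma\sqrt\tau$. Each lies in $[-2\tau,2\tau]$ with probability at most $2\sqrt\tau/\varsigma$. Altogether, the probability for fixed $c$ and $O$ is at most
\[
2\bigl(4\sqrt\tau/\gamma\varsigma\bigr)^{q^2/2}\le2\tau^{q^2/8}.
\]
There are at most $4^n\le\tau^{-kd}$ pairs $(I,J)$. Also $q^2/8\ge d^2/648\ge6kd$. The total failure probability of (3) on event (1) is thus at most $2\tau^{kd}$. The three failure probabilities add up to less than $e^{-d/4}$.
\end{proof}

\begin{theorem}[Bound on fitting error, gated networks]\label{thm:smoothed}
Assume~\eqref{eq:k}, let $\Lambda\ge1$, and put $P=(d\Lambda/\rho)^{C_2}$ for a sufficiently large absolute constant $C_2$. With probability at least $1-e^{-d/4}$, the following holds for all labels and all parameters.

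Suppose that $\Lambda^{-1}\le|\sigma'(z_{ij})|\le\Lambda$ and $|\sigma''(z_{ij})|\le\Lambda$ at all gate arguments $z_{ij}$. Suppose also that, for some $0<\lambda\le1$ and all directions,
\begin{equation}\label{eq:curv}
\nabla^2L[\dot V,\dot W]\ge-\lambda\|\dot V\|_F^2-\Lambda\|\dot W\|_F^2 .
\end{equation}
Put $N=1+\max_j\|v_j\|$. Then:
\begin{enumerate}
\item[(a)] All but at most $n/\min\{m,d\}$ examples satisfy $r_i\le P(\lambda N+\sqrt\lambda)$.
\item[(b)] If moreover $|\sigma(z_{ij})|\le\Lambda$ for all $i,j$ and $\lambda N^2\le1$, then every example satisfies $r_i\le P(\lambda N^2)^{1/4}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\Gamma=54n\Lambda^2/\eta^2$, and assume the event of Lemma~\ref{lem:smoothed} with $\gamma=1/(\Gamma\Lambda^2)$. The numbers $n$, $1/\eta$ and $1/\tau$ are at most fixed powers of $d\Lambda/\rho$. Order the examples so that $r_1\ge r_2\ge\cdots$, and put $r_i=0$ for $i>n$. The contribution of example $i$ and unit $j$ to $S$ is
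\begin{equation}\label{eq:term}
-y_ir_i\Bigl[2\sigma'(z_{ij})(\dot v_j^\top x_i)(\dot w_j^\top x_i)+(v_j^\top x_i)\,\sigma''(z_{ij})(\dot w_j^\top x_i)^2\Bigr].
\end{equation}

(a) We must bound $r_k$. In each of two cases we build a space of directions of dimension $mk>n$. It contains a nonzero direction on which $G$ vanishes, and we apply~\eqref{eq:curv} to that direction.

\emph{Case 1: $r_k\ge\Gamma r_{k+2q}$.} Take the dual vectors of the first $\min\{n,k+2q\}$ examples, and let $t\ge3\Lambda^2N$. For $\xi\in\R^{m\times k}$ put
\[
\dot w_j=\sum_{i\le k}\xi_{ji}\,x_i^*,\qquad\dot v_j=t\sum_{i\le k}\sign\bigl(y_i\sigma'(z_{ij})\bigr)\,\xi_{ji}\,x_i^* .
\]
Write $\xi_j$ for row $j$ of $\xi$. The term~\eqref{eq:term} is then
\begin{itemize}
\item at most $-r_i\xi_{ji}^2(2t/\Lambda-3N\Lambda)\le-r_i\xi_{ji}^2\,t/\Lambda$, for $i\le k$;
\item zero, for $k<i\le k+2q$;
\item at most $r_i(18t+27N)\Lambda\|\xi_j\|^2/\eta^2\le27\,r_it\Lambda\|\xi_j\|^2/\eta^2$, for $i>k+2q$.
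\end{itemize}
By the choice of $\Gamma$, we get $S\le-tr_k\|\xi\|_F^2/(2\Lambda)$. Hence~\eqref{eq:curv} gives
\[
r_k\le\frac{2\Lambda}{\eta^2}\Bigl(\lambda t+\frac\Lambda t\Bigr).
\]
Choose $t=3\Lambda^2N+\lambda^{-1/2}$.

\emph{Case 2: $r_k<\Gamma r_{k+2q}$.} Let $I=\{1,\dots,k\}$. For unit $j$ and $i>k$ put $c_i=y_ir_i\sigma'(z_{ij})/(\Lambda r_k)$. Then $|c_i|\le1$, and $|c_i|\ge\gamma$ for $k<i\le k+2q$. By Lemma~\ref{lem:smoothed}(3), $B(c)$ has $k$ orthonormal eigenvectors whose eigenvalues have absolute value at least $\tau$. Take $\dot w_j$ in their span and $\dot v_j=t\sign(B(c))\dot w_j$, with $t\ge27nN/\tau$.

Both vectors are orthogonal to $x_1,\dots,x_k$. The sum of~\eqref{eq:term} over $i$ is thus at most
\[
(-2t\tau+27nN)\,\Lambda r_k\|\dot w_j\|^2\le-t\tau\Lambda r_k\|\dot w_j\|^2 .
\]
Hence~\eqref{eq:curv} gives $\tau\Lambda r_k\le\lambda t+\Lambda/t$. Choose $t=27nN/\tau+\lambda^{-1/2}$.

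In both cases $r_k\le P'(\lambda N+\sqrt\lambda)$, where $P'$ is a fixed power of $d\Lambda/\rho$. This proves (a).

(b) Let $x^*$ be the dual vector of $x_1$ for $I=\{1,\dots,k\}$, and let $t\ge3\Lambda^2N$. Move only the first two units, by
\[
\dot w_j=\xi_jx^*,\qquad\dot v_j=t\sign\bigl(y_1\sigma'(z_{1j})\bigr)\xi_jx^*\qquad(j=1,2).
\]
Choose the unit vector $\xi\in\R^2$ so that the first derivative of $f(x_1)$ vanishes. Then example $1$ contributes nothing to $G$ and at most $-tr_1/\Lambda$ to $S$. Examples $2,\dots,k$ contribute nothing to either form.

For $i>k$, the first derivative of $f(x_i)$ is at most $\sqrt2\,(3t+9N)\Lambda/\eta\le6\sqrt2\,t\Lambda/\eta$ in absolute value. These examples contribute at most $72nr_kt^2\Lambda^2/\eta^2$ to $G$, and at most $27nr_kt\Lambda/\eta^2$ to $S$. By~\eqref{eq:curv},
\[
r_1\le\frac{\Lambda}{\eta^2}\Bigl(99n\Lambda^2r_kt+\lambda t+\frac\Lambda t\Bigr).
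\]
Put $\delta=\lambda N^2\le1$. Part (a) gives $r_k\le2P'\sqrt\lambda$, and $\lambda\le\sqrt\lambda$. Choose $t=3\Lambda^2N\delta^{-1/4}$. Then $\sqrt\lambda\,t=3\Lambda^2\delta^{1/4}$ and $1/t\le\delta^{1/4}$, which proves (b).
\end{proof}

\section{Application to Deep Learning}\label{sec:app}

\subsection{Overparameterization and fitting error}

The matrices $V$ and $W$ have $2md$ entries. For $n=o(d^2)$, Theorem~\ref{thm:generic} therefore needs $(2+o(1))(K-1)n$ of these parameters. For two classes this is within a constant factor of what is needed for interpolating classifiers to exist at all. Indeed, for the usual definable parametrizations, fitting every labeling of every generic set of $n$ points takes at least $(n-1)/2$ parameters~\cite{sontag}.

The constants in Theorem~\ref{thm:generic} are small enough to evaluate. Take the dimensions of CIFAR-10, namely $n=50000$, $d=3072$ and ten balanced classes, and add arbitrarily small continuous noise to the inputs. Then $164$ SwiGLU units exclude all local minima. The wide-layer theorems of Section~\ref{sec:related} ask for about $50000$ units.

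With ordinary weight decay, the fraction of poorly fitted examples is inversely proportional to the width, up to width $d$.

\begin{corollary}\label{cor:decay}
In the setting of Theorem~\ref{thm:smoothed}, suppose that $\Lambda^{-1}\le|\sigma'|\le\Lambda$ and $|\sigma''|\le\Lambda$ on all of $\R$. Let $F=L+\frac\lambda2(\|V\|_F^2+\|W\|_F^2)$ with $0<\lambda\le1/2$. At every point with $F\le F_0$ and $\nabla^2F\succeq-\lambda I$, all but a fraction $1/\min\{m,d\}$ of the examples satisfy $r_i\le3P(1+\sqrt{F_0})\sqrt\lambda$.
\end{corollary}
\begin{proof}
We have $\nabla^2L\succeq-2\lambda I$ and $N\le1+\sqrt{2F_0/\lambda}$. Apply Theorem~\ref{thm:smoothed}(a) with $2\lambda$ in place of $\lambda$.
\end{proof}

Such a point can be found quickly. Suppose that all $h_j$ vanish and that $\sigma'''$ is bounded. On the unit neighborhood of $\{F\le F_0\}$, the third derivative of $F$ is then bounded by some $\beta\ge1$ that is polynomial in the parameters of the problem and $1/\lambda$. If $\nabla^2F$ has an eigenvalue below $-\lambda$, a step of length $\lambda/\beta$ along its eigenvector, with the better sign, lowers $F$ by at least $\lambda^3/(3\beta^2)$. This can happen at most $3F_0\beta^2/\lambda^3$ times.

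\subsection{Non-convex optimization}

\begin{corollary}[Ordinary networks]\label{cor:ordinary}
In the setting of Theorem~\ref{thm:ordinary}(b), run gradient descent on~\eqref{eq:Ford} with a sufficiently small step size. From almost every starting point with $F\le En$, it converges to a network with training error at most $\varepsilon$.
\end{corollary}
\begin{proof}
The objective is analytic and has compact sublevel sets. Combine Lemma~\ref{lem:gd} with Theorem~\ref{thm:ordinary}(b).
\end{proof}

This covers the standard random initialization. Let the signs of the $a_j$ be independent and uniform, and let $\omega_j\sim\mathcal N(0,I/(d+1))$. Then $\mathbb E f(x_i)^2\le1$ and $\mathbb E\psi(\omega_j)=4/(d+1)$. By Markov's inequality, $F>En$ with probability at most $2/E+8/d$.

For gated networks we obtain exact interpolation, provided that the decay on $V$ weakens as $V$ grows.

\begin{corollary}[Gated networks]\label{cor:exact}
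In the setting of Section~\ref{sec:smoothed}, let all $h_j$ vanish and let $\sigma$ be analytic. Fix $F_0,\mu>0$ such that $\sigma'$ has no zero on $[-R,R]$, where $R=3\sqrt{2F_0/\mu}$. Choose $\Lambda\ge\max\{1,\mu\}$ so that $|\sigma|$, $|\sigma'|$, $1/|\sigma'|$ and $|\sigma''|$ are at most $\Lambda$ on that interval. For $0<\varepsilon<1/2$ and $0<\delta\le\frac12(\varepsilon/P)^4$ put
\[
F=L+\frac\delta2\log\bigl(1+\|V\|_F^2\bigr)+\frac\mu2\|W\|_F^2 .
\]
With probability at least $1-e^{-d/4}$, the following holds for all labels. Gradient descent on $F$ with a sufficiently small step size, from almost every starting point with $F\le F_0$, converges to a network with $r_i\le\varepsilon$ for all $i$. In particular, its training error is zero.
\end{corollary}
\begin{proof}
The objective is analytic and has compact sublevel sets. By Lemma~\ref{lem:gd}, the limit has $F\le F_0$ and $\nabla^2F\succeq0$. All its gate arguments therefore lie in $[-R,R]$. The Hessian of the logarithmic term is at most $\lambda I$, where $\lambda=\delta/(1+\|V\|_F^2)$. So~\eqref{eq:curv} holds, and $\lambda N^2\le2\delta$. Apply Theorem~\ref{thm:smoothed}(b).
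\end{proof}

Every $\mu>0$ is allowed for sigmoid, softplus and bilinear gates. For SiLU and GELU it suffices that $\mu\ge72F_0$.

\section{Conclusion}\label{sec:conclusion}

In the networks studied here, each unit contributes $\Omega(d)$ directions of negative curvature, while each example can block only $K-1$ of them. A linear number of parameters is therefore enough to turn poorly fitting critical points into strict saddles. This gives a rigorous form, far from any initialization, to the link between parameter count and fitting error proposed in~\cite{qi}.

The results have limits. They require $n=O(d^2)$, and only one layer counts toward the parameter budget. For ordinary networks they require an activation satisfying~\eqref{eq:ode} and spherical inputs, and they give a small training error, not zero. The exact ReLU and $\tanh$ are not covered. The two statements on gradient descent use explicit penalties and give no bound on the number of iterations. Finally, we bound only the fitting part of the expected risk. How well the resulting networks generalize is a separate question.

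\end{document}
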